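\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bb}{\mathbf b}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bp}{\boldsymbol\pi}
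\newcommand{\bk}{\boldsymbol\kappa}
\allowdisplaybreaks

\title{Sharp Convergence Rates of Alternating Minimization for\\
Federated Sparse Orthogonal Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case convergence rate of the algorithm of Zhu, Xiu, Xiong and Liu for federated sparse orthogonal nonnegative matrix factorization (ONMF). Their main theorem bounds the average squared stationarity residual over $T$ rounds by $O(1/T)$ plus a constant error, under three assumptions. We remove the error and the assumptions, and we improve the rate. For all nonnegative data, at most $O(\varepsilon^{-1/3})$ rounds have squared residual above $\varepsilon$. Hence the best of $T$ rounds has squared residual $O(T^{-3})$, with a constant that depends on the instance but is uniform over bounded sets of initial points. The whole sequence converges to a stationary point at rate $O(T^{-1/2})$, and the objective converges at rate $O(T^{-2})$. An example with two clients attains all three rates. For almost all data with any prescribed zero pattern, convergence is linear. The main tool is a sharp {\L}ojasiewicz inequality for quadratic forms with nonnegative coefficients on a product of nonnegative spheres.
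\end{abstract}

\section{Introduction}\label{sec1}

Orthogonal nonnegative matrix factorization (ONMF) approximates a matrix $X\in\R_+^{d\times n}$ by a product $UV$ with $U\ge0$, $U^\top U=I$ and $V\ge0$. The columns of $U$ then have disjoint supports, so the factorization clusters the rows of $X$ \cite{ding,pompili}. The same property makes the feasible set a union of many curved pieces, which complicates the analysis of algorithms.

\subsection{Federated Setting}

Suppose that client $p=1,\dots,m$ holds a block $X_p\in\R_+^{d_p\times n}$ of features of $n$ common samples. For $r\le\min_pd_p$ and $\mu>0$, Zhu et al.\ \cite{zhu} introduced the model
\begin{equation}\label{model}
\begin{aligned}
\min_{\{U_p\},V}&\quad \frac1m\sum_{p=1}^m\|X_p-U_pV\|_F^2+\mu\|V\|_{2,1}\\
\text{s.t.}&\quad U_p\in\cO_p=\{U\in\R_+^{d_p\times r}:U^\top U=I\},\quad V\in\R_+^{r\times n},
\end{aligned}
\end{equation}
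where $\|V\|_{2,1}$ is the sum of the Euclidean norms of the rows. In their algorithm, each client alternates $\tau$ times per round between $U_p$ and a local copy of $V$. The decoupled proximal step and the drift correction come from Zhang, Hu and Johansson \cite{zhang}. For the squared stationarity residual $R^s$ of round $s$, the main result \cite[Theorem~3]{zhu} has the form
\begin{equation}\label{old}
\frac1T\sum_{s=1}^TR^s\le\frac{c}{T}+c'c_h^2 .
\end{equation}
It assumes a Lipschitz bound along the iterates, a condition under which every $U_p$ subproblem is solved globally, and a bound $c_h$ on the generated subgradients. For fixed parameters, \eqref{old} does not show that the residual tends to zero.

\subsection{Overview of Related Works}

In nonconvex composite federated learning, error terms like the one in \eqref{old} appear in \cite{zhang} and for FedCanon \cite{zhou}. Other methods avoid them. With exact gradients, FedDR \cite{feddr}, FedNMap \cite{huang} and REC-FedDyn \cite{dai} reach a squared residual of $O(1/T)$. Linear rates in these lines of work assume strong convexity or a Polyak--{\L}ojasiewicz inequality \cite{huang,dai}. These results do not cover local variables with nonconvex constraints, and the bounds for federated matrix factorization in \cite{wangchang} also concern convex constraints. Our auxiliary function adds a squared normal map to the objective. This idea is taken from the normal map literature, see \cite{huang} and its references.

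For centralized problems with nonnegative orthogonality constraints, Jiang et al.\ \cite{jiang} developed an exact penalty method. Wang, Liu and Chen \cite{wlc} gave a feasible method based on closed-form steps on a fixed support. They proved an $O(1/T)$ bound on the squared residual and, for semialgebraic objectives, convergence of the whole sequence. We use their closed-form step in Section~\ref{secU}.

Faster rates follow from a {\L}ojasiewicz inequality once its exponent is known \cite{ab}, and Josz \cite{josz} used inequalities that are uniform over finitely many critical values to control trajectories globally. General estimates of the exponent deteriorate exponentially with the dimension, so structure is needed. The exponent is $1/2$ for the quadratic problems on the Stiefel manifold studied in \cite{lws}. It is $3/4$ for inhomogeneous quadratics on a single sphere \cite{gao}, and this was recently extended to piecewise linear-quadratic functions on a sphere \cite{cpq}. Problem~\eqref{model} leads instead to a quadratic form on a product of $m$ spheres. This is the maximal correlation problem, whose global maximizers for nonnegative matrices were characterized in \cite{zls}. We need an exponent at all of its nonnegative critical points, for every $m$ and without irreducibility, and we are not aware of an earlier result of this kind.

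Two questions therefore remain. Does the algorithm of \cite{zhu} converge exactly, and if so, what is its true rate?

\subsection{Our Contributions}

We answer both questions for a parameter range that contains the one in \cite{zhu}.
\begin{enumerate}
\item[(i)] \textbf{(Exact convergence)} The error term in \eqref{old} can be deleted (Theorem~\ref{T1}). None of the three assumptions is needed. The analysis covers both globally solved subproblems and a closed-form update.
\item[(ii)] \textbf{(Sharp rate for all data)} The best squared residual in $T$ rounds is $O(T^{-3})$, and the whole sequence converges (Theorem~\ref{T2}). This is the main result. Its exponents do not depend on $m$, $r$, $\tau$ or the dimensions, and none of them can be improved (Theorem~\ref{T4}).
\item[(iii)] \textbf{(Linear rate for almost all data)} From every initial point, convergence is linear for almost all data with any given zero pattern. It is also linear whenever $m=1$, or all $X_pX_p^\top$ are entrywise positive (Theorem~\ref{T3}).
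\end{enumerate}

\subsection{Organization}

Section~\ref{sec2} fixes notation and proves two elementary lemmas. Section~\ref{sec3} recalls the algorithm and proves the upper bounds. Section~\ref{sec4} gives the matching example, and Section~\ref{sec5} closes with open points. The technical lemmas are proved in the appendices.

\section{Notations and Preliminaries}\label{sec2}

\subsection{Notations}

Vectors are written in boldface, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a family $W=(W_p)_{p=1}^m$, put $\av{W}=(\frac1m\sum_p\|W_p\|^2)^{1/2}$. Let $L$ be the largest spectral norm of the matrices $X_p$. We write $U=(U_1,\dots,U_m)$ and $Z=(U,V)$. As in \cite{zhu}, $N_{\cO_p}$ is the limiting normal cone, whose elements are the limits of regular normals at nearby points \cite[Chapter~6]{rw}. The letters $c,C$ without indices denote positive constants that may change from line to line. We write $a_s\asymp b_s$ if $cb_s\le a_s\le Cb_s$ for all large $s$.

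\subsection{Preliminaries}

Let $f_p(U_p,V)=\|X_p-U_pV\|^2$ and $f=\frac1m\sum_pf_p$. Let $h(V)=\mu\|V\|_{2,1}$ for $V\ge0$ and $h(V)=+\infty$ otherwise. The objective is $F=f+h$, with optimal value $F^\star\ge0$. For $t>0$, the mapping $\cP_t=\operatorname{prox}_{th}$ is nonexpansive, and
\begin{equation}\label{fix}
V=\cP_t(V+t\xi)\quad\Longleftrightarrow\quad\xi\in\partial h(V).
\end{equation}
It maps a nonnegative row $\bb\neq0$ to $(1-t\mu/\|\bb\|)_+\bb$, and a zero row to zero. For feasible $U$,
\begin{equation}\label{expand}
f(U,V)=c_0-2\ip{B(U)}{V}+\|V\|^2,\qquad B(U)=\frac1m\sum_pU_p^\top X_p,\qquad c_0=\frac1m\sum_p\|X_p\|^2 .
\end{equation}
Thus $F(U,\cdot)$ has the unique minimizer $V(U)=\cP_{1/2}(B(U))$. For a step size $\eta\in(0,1/2]$, define
\begin{align*}
\cG(U,V)&=\eta^{-1}\bigl(V-\cP_\eta(V-\eta\nabla_Vf(U,V))\bigr),\\
\cR_U(U,V)&=\frac1m\sum_p\dist^2\bigl(0,\nabla_{U_p}f_p(U_p,V)+N_{\cO_p}(U_p)\bigr),\\
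\cR(U,V)&=\dist^2\bigl(0,\nabla_Vf(U,V)+\partial h(V)\bigr)+\cR_U(U,V).
\end{align*}
A feasible point $Z$ is \emph{stationary} if $\cR(Z)=0$.

\begin{lemma}\label{LV}
Let $(U,V)$ be feasible and $\Xi\in\nabla_Vf(U,V)+\partial h(V)$. Then
\[
2\|V-V(U)\|\le\|\cG(U,V)\|\le\|\Xi\|,\qquad 0\le F(U,V)-F(U,V(U))\le\tfrac14\|\Xi\|^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{expand}, the map $V\mapsto\cP_\eta(V-\eta\nabla_Vf(U,V))$ is $(1-2\eta)$-Lipschitz and fixes $V(U)$. This gives the first inequality. The second follows from \eqref{fix} and nonexpansiveness. For the last, minimize both sides of $F(U,V')\ge F(U,V)+\ip{\Xi}{V'-V}+\|V'-V\|^2$ over $V'$.
\end{proof}

\begin{lemma}\label{LN}
Let $U\in\cO_p$.
\begin{enumerate}
\item[(a)] For every symmetric $\Sigma$, we have $N_{\cO_p}(U)+U\Sigma=N_{\cO_p}(U)$. In particular,
\[
\dist\bigl(0,\nabla_Uf_p(U,V)+N_{\cO_p}(U)\bigr)=\dist\bigl(2X_pV^\top,N_{\cO_p}(U)\bigr).
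\]
\item[(b)] For every $M\in\R_+^{d_p\times r}$, there is a partition $J_1,\dots,J_r$ of the rows such that $J_j$ contains the support of $U_{\cdot j}$ and
\[
\sum_{j=1}^r\|\by_j-\ip{\bu_j}{\by_j}\bu_j\|^2\le\dist^2\bigl(M,N_{\cO_p}(U)\bigr),
\]
where $\bu_j$ and $\by_j$ are the restrictions of $U_{\cdot j}$ and $M_{\cdot j}$ to $J_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $U'\in\cO_p$, we have $\ip{U\Sigma}{U'-U}=-\frac12\ip{\Sigma}{(U'-U)^\top(U'-U)}$. So adding $U\Sigma$ preserves regular normals, and by taking limits it preserves limiting normals. It remains to note that $\nabla_Uf_p=2UVV^\top-2X_pV^\top$.

(b) Let $N\in N_{\cO_p}(U)$ be nearest to $M$. Write $N=\lim N^l$, where $N^l$ is a regular normal at $U^l\to U$. Along a subsequence, a single partition contains the column supports of all $U^l$, and hence those of $U$. Let $W^l$ have $j$th column $\by_j-\ip{\bu_j^l}{\by_j}\bu_j^l$ on $J_j$ and zero elsewhere. The matrices with columns $(\bu_j^l+t\by_j)/\|\bu_j^l+t\by_j\|$, $t\ge0$, form a curve in $\cO_p$ with initial velocity $W^l$. Therefore $\ip{N^l}{W^l}\le0$, and
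\[
\|W^l\|^2=\ip{M}{W^l}\le\ip{M-N^l}{W^l}.
\]
Hence $\|W^l\|\le\|M-N^l\|$, and we let $l\to\infty$.
\end{proof}

\section{The Federated Alternating Minimization Algorithm}\label{sec3}

We recall the algorithm of \cite{zhu}. It uses $\tau\ge1$ local updates, a local step size $\alpha>0$, a server step size $\eta_g>0$ and a proximal weight $\rho>0$. Put $\eta=\eta_g\alpha\tau$. In \cite{zhu}, $\eta$ and $\rho$ are called $\tilde\eta$ and $\rho_1$. The method starts from any $\overline V^1\in\R^{r\times n}$, any $U_p^1\in\cO_p$, and the corrections $C_p^1=0$. Round $s$ begins with
\[
V^s=\cP_\eta(\overline V^s),\qquad \widehat V_p^{s,0}=V_p^{s,0}=V^s,\qquad U_p^{s,0}=U_p^s .
\]
For $k=0,\dots,\tau-1$, each client performs the next two updates in turn.

\subsection{Update of the local matrix $U_p$}\label{secU}

Write $U=U_p^{s,k}$ and $V=V_p^{s,k}$. The subproblem is
\begin{equation}\label{sub}
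\min_{U'\in\cO_p}\ f_p(U',V)+\frac\rho2\|U'-U\|^2 .
\end{equation}
The analysis in \cite{zhu} takes a global minimizer. We allow $U_p^{s,k+1}$ to be any $U^+\in\cO_p$ such that
\begin{align}
&f_p(U^+,V)+\tfrac\rho2\|U^+-U\|^2\le f_p(U,V),\label{A1}\\
&0\in\nabla_Uf_p(U^+,V)+\rho(U^+-U)+N_{\cO_p}(U^+).\label{A2}
\end{align}
Every global minimizer qualifies. On $\cO_p$, the objective of \eqref{sub} equals a constant minus $\rho\ip{M}{U'}$, where
\begin{equation}\label{M}
M=U+\tfrac2\rho X_pV^\top\ge0 .
\end{equation}
By Lemma~\ref{LN}(a), condition \eqref{A2} says that $M\in N_{\cO_p}(U^+)$. The fixed-support step of \cite{wlc} meets both conditions in $O(d_pnr)$ operations, as the next lemma records.

\begin{lemma}\label{LC}
Form $\widehat M$ by keeping one entry in each row of $M$ and setting the others to zero. In a nonzero row of $U$, keep the position that is positive in $U$. In every other row, keep a largest entry. Let $U^+$ be $\widehat M$ with normalized columns. Then $U^+\in\cO_p$, and \eqref{A1} and \eqref{A2} hold.
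\end{lemma}
\begin{proof}
Since $\widehat M\ge U$, no column vanishes, and $U^+\in\cO_p$. We have $\ip MU=\ip{\widehat M}U\le\sum_j\|\widehat M_{\cdot j}\|=\ip M{U^+}$, which is \eqref{A1}. In each nonzero row of $M$, the matrix $U^+$ has a positive entry, and every $U'\in\cO_p$ near $U^+$ has its only nonzero entry of that row in the same position. Hence $\ip M{U'}=\ip{\widehat M}{U'}\le\ip M{U^+}$. Thus $U^+$ is a local minimizer of \eqref{sub}, and \eqref{A2} follows.
\end{proof}

\subsection{Update of the local copy $V_p$}

With $G_p^{s,k}=\nabla_Vf_p(U_p^{s,k+1},V_p^{s,k})$, the client sets
\begin{equation}\label{local}
\widehat V_p^{s,k+1}=\widehat V_p^{s,k}-\alpha(G_p^{s,k}+C_p^s),\qquad V_p^{s,k+1}=\cP_{(k+1)\alpha}(\widehat V_p^{s,k+1}).
\end{equation}
After $\tau$ steps, it stores $U_p^{s+1}=U_p^{s,\tau}$ and $G_p^s=\frac1\tau\sum_kG_p^{s,k}$, and it uploads $\widehat V_p^{s,\tau}$.

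\subsection{Update of the shared matrix $V$}

The server aggregates, and the clients then renew their corrections:
\begin{equation}\label{server}
\overline V^{s+1}=V^s+\eta_g\Bigl(\frac1m\sum_p\widehat V_p^{s,\tau}-V^s\Bigr),\qquad C_p^{s+1}=\frac{V^s-\overline V^{s+1}}\eta-G_p^s .
\end{equation}
By \eqref{local}, $\overline V^{s+1}=V^s-\frac\eta m\sum_p(G_p^s+C_p^s)$. Induction then gives $\sum_pC_p^s=0$ for all $s$.

\subsection{Convergence Analysis}

Write $Z^s=(U^s,V^s)$. In our notation, the residual of \cite[Theorem~3]{zhu} is
\[
R^s=\|\cG(U^s,V^s)\|^2+\cR_U(U^{s+1},V^s).
\]
The only standing hypothesis is
\begin{equation}\label{par}
\eta\le\frac1{10},\qquad\eta_g\ge\frac32,\qquad\rho\ge16\tau\eta L^2 .
\end{equation}
The conditions of \cite[Theorem~1]{zhu} force $\eta\le1/20$, $\eta_g\ge3/2$ and $\rho>16(\tau+1)\eta\max_p\|X_p\|_F^2$, so they imply \eqref{par}.

Let $\xi^s=(\overline V^s-V^s)/\eta\in\partial h(V^s)$ and $E_p^s=\nabla_Vf_p(U_p^s,V^s)+C_p^s+\xi^s$. Since the corrections sum to zero,
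\begin{equation}\label{mean}
\frac1m\sum_pE_p^s\in\nabla_Vf(Z^s)+\partial h(V^s).
\end{equation}
Define nonnegative numbers $e_s,x_s,y_s,D_s$ and the auxiliary function $\Phi^s$ by
\begin{gather*}
e_s=\av{E^s},\qquad x_s=\frac{\|V^{s+1}-V^s\|}{\eta},\qquad y_s^2=\frac\rho{16\eta}\sum_{k=0}^{\tau-1}\av{U^{s,k+1}-U^{s,k}}^2,\\
D_s^2=x_s^2+16y_s^2+e_s^2,\qquad \Phi^s=F(Z^s)+\frac\eta5e_s^2 .
\end{gather*}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{step}
\|V^{s+1}-V^s\|\le\eta D_s,\qquad\|U^{s+1}-U^s\|\le\sqrt{m\tau\eta/\rho}\,D_s .
\end{equation}

The first three lemmas describe a single round. The drift bound has no constant term, because it compares the local steps with the fixed point identity \eqref{fix}.

\begin{lemma}\label{Ldrift}
For $0\le k\le\tau$,
\[
\av{V^{s,k}-V^s}\le\frac{10}{13}\,\frac k\tau\,\eta(e_s+2y_s).
\]
Moreover, $e_{s+1}\le x_s+0.1e_s+1.6y_s$.
\end{lemma}

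\begin{lemma}\label{Ldesc}
$F(Z^{s+1})-F(Z^s)\le\eta\bigl(-0.9x_s^2-6y_s^2+1.6x_sy_s+0.1x_se_s+y_se_s\bigr)$.
\end{lemma}

\begin{lemma}\label{Lres}
We have $e_{s+1}^2\le2D_s^2$ and $\max\{R^s,\cR(Z^{s+1})\}\le(2+3\rho\eta)D_s^2$.
\end{lemma}

The next three lemmas describe the geometry of Problem~\eqref{model}. We begin with the problem that governs one column of the factorization. Let $I$ be a disjoint union of nonempty finite sets $I_1,\dots,I_m$, and let $A\in\R^{I\times I}$ be symmetric and entrywise nonnegative. For $\bd\in\R^m$, let $\Lambda_{\bd}$ be the diagonal matrix that equals $\delta_p$ on $I_p$. Writing $\bu_p$ for the restriction of $\bu$ to $I_p$, define
\begin{gather*}
\cS=\{\bu\in\R_+^I:\|\bu_p\|=1\text{ for all }p\},\qquad q(\bu)=\bu^\top A\bu,\\
\lambda_p(\bu)=\ip{\bu_p}{(A\bu)_p},\qquad \bg(\bu)=A\bu-\Lambda_{\bl(\bu)}\bu .
\end{gather*}
A point $\bu^*\in\cS$ is \emph{critical} if $\bg(\bu^*)=0$. For such a point, put $H=\Lambda_{\bl(\bu^*)}-A$, so that $H\bu^*=0$.

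The matrix $H$ is block diagonal with respect to the connected components $K$ of the graph on $I$ whose edges are the pairs with $A_{il}>0$. By the Perron--Frobenius theorem, the least eigenvalue $\sigma_K$ of the block $H_K$ is simple and has a unit eigenvector $\bz_K$ that is positive on $K$. Extend $\bz_K$ by zero, and let
\[
\bp_K=\bigl(\|(\bz_K)_p\|^2\bigr)_{p=1}^m\in\R^m .
\]
Call $K$ \emph{active} if $\bu^*_K\ne0$. For such a component, $\sigma_K\ip{\bz_K}{\bu^*}=0$ gives $\sigma_K=0$, so $\bu_K^*$ is a positive multiple of $\bz_K$.

\begin{definition}
A critical point is \emph{regular} if, for every $K$ with $\sigma_K=0$, the vector $\bp_K$ lies in the span of $\{\bp_{K'}:K'\text{ active}\}$.

Given a nonempty set $I_p$ of rows of each $X_p$, stack these rows of the matrices $X_p/m$ into a matrix $Y$, and take $A=YY^\top$. The data are \emph{regular} if all critical points are regular for every choice of the sets $I_p$.
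\end{definition}

\begin{lemma}\label{Lsphere}
The functions $q$ and $\bl$ take finitely many values on the critical points. Let $\cQ$ consist of $0$ and these values of $q$. There is $C$ such that every $\bu\in\cS$ admits $q^*\in\cQ$ with
\begin{equation}\label{Lq}
-C\|\bg(\bu)\|^{4/3}\le q(\bu)-q^*\le C\|\bg(\bu)\|^2 .
\end{equation}
If all critical points are regular, then $q^*$ can be chosen so that also $|q(\bu)-q^*|\le C\|\bg(\bu)\|^2$.
\end{lemma}

\begin{lemma}\label{Lreg}
The data are regular if $m=1$, or if every $X_pX_p^\top$ is entrywise positive. If any set of entries of the data is prescribed to be zero, then the data are regular for Lebesgue almost every positive choice of the other entries.
\end{lemma}

\begin{lemma}\label{LKL}
There are a finite set $\Omega\subset\R$ and a constant $C$, depending only on the data, $r$ and $\mu$, with the following property. Every feasible $Z$ admits $\omega\in\Omega$ such that
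\[
|F(Z)-\omega|\le C\bigl(\cR(Z)^{2/3}+\cR(Z)\bigr).
\]
For regular data, the same $\omega$ satisfies $F(Z)-\omega\le C\cR(Z)$. If in addition $\mu$ avoids a finite set determined by the data, then $|F(Z)-\omega|\le C\cR(Z)$.
\end{lemma}

Lemmas~\ref{Ldrift}--\ref{LKL} are proved in Appendices~\ref{appA}--\ref{appF}. We first remove the error term from \eqref{old}.

\begin{theorem}\label{T1}
Under \eqref{par}, every round satisfies
\begin{equation}\label{descent}
\Phi^{s+1}\le\Phi^s-\frac\eta{30}D_s^2 .
\end{equation}
Consequently, for every $T\ge1$,
\[
\frac1T\sum_{s=1}^TR^s\le\frac{30(2+3\rho\eta)(\Phi^1-F^\star)}{\eta T}.
\]
\end{theorem}
\begin{proof}
Drop the index $s$ from $x,y,e$. By Lemma~\ref{Ldrift}, $e_{s+1}^2-e^2\le(x+0.1e+1.6y)^2-e^2$. Adding $\eta/5$ times this inequality to Lemma~\ref{Ldesc} gives
\[
\frac{\Phi^{s+1}-\Phi^s}\eta\le-0.7x^2-5.488y^2-0.198e^2+2.24xy+0.14xe+1.064ye .
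\]
By Young's inequality,
\[
2.24xy\le0.56x^2+2.24y^2,\quad 0.14xe\le0.1x^2+0.049e^2,\quad 1.064ye\le2.66y^2+0.1064e^2 .
\]
Hence $(\Phi^{s+1}-\Phi^s)/\eta\le-0.04x^2-0.588y^2-0.0426e^2\le-D_s^2/30$. Now sum over $s$, and use $\Phi^{T+1}\ge F^\star$ and Lemma~\ref{Lres}.
\end{proof}

An average that starts at the first round cannot decay faster than $1/T$ unless all its terms vanish. The main theorem therefore counts the rounds with a large residual, and it averages over a later window.

\begin{theorem}\label{T2}
Let the data be arbitrary nonnegative matrices, let \eqref{par} hold, and let $\|\overline V^1\|\le\Gamma$.
\begin{enumerate}
\item[(a)] There is $C$, depending only on Problem~\eqref{model}, the parameters and $\Gamma$, such that for all $\varepsilon>0$ and $T\ge1$,
\[
\#\{s\ge1:R^s>\varepsilon\}\le C\varepsilon^{-1/3},\qquad\min_{s\le T}R^s\le\frac C{T^3},\qquad\sum_{s\ge1}\|Z^{s+1}-Z^s\|\le C .
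\]
\item[(b)] The sequence $Z^s$ converges to a stationary point $Z^*$. As $T\to\infty$,
\[
\frac1T\sum_{s=T+1}^{2T}R^s=O(T^{-3}),\qquad|F(Z^T)-F(Z^*)|=O(T^{-2}),\qquad\|Z^T-Z^*\|=O(T^{-1/2}).
\]
\end{enumerate}
The same statements hold with $\cR(Z^{s+1})$ in place of $R^s$.
\end{theorem}
\begin{proof}
By Lemma~\ref{Lres}, it suffices to prove the residual bounds for $D_s^2$. There are four steps.

\textbf{Step 1: The auxiliary function is close to a finite set.}
The value $\Phi^1$ is bounded in terms of the problem, the parameters and $\Gamma$. By \eqref{descent}, $D_s\le\overline D$ for all $s$, where $\overline D$ depends on the same quantities. Apply Lemma~\ref{LKL} at $Z^{s+1}$ and use both bounds of Lemma~\ref{Lres}. This gives $\omega_s\in\Omega$ with
\begin{equation}\label{near}
|\Phi^{s+1}-\omega_s|\le C_1D_s^{4/3}\qquad(s\ge1).
\end{equation}

\textbf{Step 2: Few rounds have a large residual.}
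Fix $0<t\le\overline D$, and consider the rounds with $t<D_s\le2t$. By \eqref{near}, their values $\Phi^{s+1}$ lie in $|\Omega|$ intervals of length $2C_1(2t)^{4/3}$. If $s<s'$ are two such rounds, then \eqref{descent} gives
\[
\Phi^{s+1}-\Phi^{s'+1}\ge\Phi^{s'}-\Phi^{s'+1}\ge\eta t^2/30 .
\]
So the number of these rounds is at most
\begin{equation}\label{class}
|\Omega|\Bigl(1+\frac{60C_1(2t)^{4/3}}{\eta t^2}\Bigr)\le Ct^{-2/3}.
\end{equation}
There are no such rounds for $t>\overline D$. Summing over $t=2^l\sqrt\varepsilon$, $l\ge0$, yields $\#\{s:D_s^2>\varepsilon\}\le C\varepsilon^{-1/3}$. It follows that the $N$th largest of the numbers $D_s$ is at most $CN^{-3/2}$. In particular,
\begin{equation}\label{any}
\text{among any $N$ rounds, one has } D_s^2\le CN^{-3},
\end{equation}
and $\sum_sD_s\le C$. Together with \eqref{step}, this proves (a).

\textbf{Step 3: The limit is stationary.}
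By (a), $Z^s$ converges to a feasible point $Z^*$. Since $\cR(Z^s)\to0$ and the maps $\partial h$ and $N_{\cO_p}$ have closed graphs, $Z^*$ is stationary. The function $F$ is continuous on the feasible set and $e_s\to0$, so $\Phi^s$ decreases to $F(Z^*)$. By \eqref{near}, $\omega_s\to F(Z^*)$. Because $\Omega$ is finite, $\omega_s=F(Z^*)$ for all large $s$.

\textbf{Step 4: The tails decay at the stated rates.}
For large $T$, \eqref{any} gives a round $s\in[T/2,T-1]$ with $D_s^2\le CT^{-3}$. Then \eqref{near} implies
\[
0\le\Phi^T-F(Z^*)\le\Phi^{s+1}-F(Z^*)\le CT^{-2}.
\]
By \eqref{descent}, $\sum_{s\ge T}D_s^2\le CT^{-2}$. This proves the first bound in (b). It also gives $e_T^2\le CT^{-2}$, and hence the second bound. Finally, the Cauchy--Schwarz inequality on the blocks $2^lT\le s<2^{l+1}T$ gives
\[
\sum_{s\ge T}D_s\le C\sum_{l\ge0}(2^lT)^{1/2}(2^lT)^{-1}\le CT^{-1/2}.
\]
The third bound follows from \eqref{step}.
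\end{proof}

For the data described in Lemma~\ref{Lreg}, the rate is geometric.

\begin{theorem}\label{T3}
Let the data be regular and let \eqref{par} hold. There is $\theta\in(0,1)$, independent of the initial point, such that
\[
R^s+|F(Z^s)-F(Z^*)|+\|Z^s-Z^*\|^2=O(\theta^s).
\]
If $\mu$ avoids the finite set in Lemma~\ref{LKL}, then also $\#\{s:R^s>\varepsilon\}\le C\log(2/\varepsilon)$ for $0<\varepsilon\le1$, where $C$ has the same dependence as in Theorem~\ref{T2}(a).
\end{theorem}
\begin{proof}
Put $\Delta_s=\Phi^s-F(Z^*)\ge0$. For large $s$ we have $\omega_s=F(Z^*)$. Lemmas~\ref{Lres} and~\ref{LKL} and \eqref{descent} then give
\[
\Delta_{s+1}\le CD_s^2\le C_2(\Delta_s-\Delta_{s+1}),
\]
where $C_2$ does not depend on the initial point. So $\Delta_s$ and $D_s^2$ are $O(\theta^s)$ with $\theta=C_2/(1+C_2)$. The first claim follows from Lemma~\ref{Lres} and \eqref{step}.

Under the extra condition on $\mu$, \eqref{near} holds with $D_s^2$ in place of $D_s^{4/3}$. The count in \eqref{class} is then bounded independently of $t$, and only $O(\log(2/\varepsilon))$ dyadic values of $t$ occur.
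\end{proof}

\begin{remark}
The constant in Theorem~\ref{T1} is explicit. Those in Theorems~\ref{T2} and~\ref{T3} come from compactness and from the number of support patterns, and they may be very large. The constants hidden in the $O(\cdot)$ bounds may also depend on the trajectory. For nonregular data, the rate $T^{-3}$ is proved for the best round and for the window average. For the last round alone, Step~4 gives $R^T=O(T^{-2})$.
\end{remark}

\section{A Worst-Case Example}\label{sec4}

By Theorem~\ref{T3} and Lemma~\ref{Lreg}, slow convergence requires at least two clients and some zeros in the data. Take
\begin{equation}\label{ex}
m=n=2,\qquad r=1,\qquad\mu=1,\qquad X_1=\begin{pmatrix}1&0\\0&\sqrt2\end{pmatrix},\qquad X_2=\begin{pmatrix}1&0\end{pmatrix}.
\end{equation}
The minimum of this instance is quartic, a degeneracy familiar from inhomogeneous quadratics on a sphere \cite{gao}. We show that the federated iterates follow the flat direction for any number of local updates.

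\begin{theorem}\label{T4}
Consider \eqref{ex} with $\tau\ge1$, $\eta\le1/10$, $\eta_g\ge3/2$ and $\rho\ge1000\tau/\eta$. Then \eqref{par} holds. For every $\overline V^1$ and every feasible $U_1^1\ne(1,0)^\top$, the iterates converge to the unique global minimizer $Z^*$, and
\[
R^s\asymp s^{-3},\qquad F(Z^s)-F^\star\asymp s^{-2},\qquad\|Z^s-Z^*\|\asymp s^{-1/2}.
\]
Hence none of the exponents in Theorem~\ref{T2} can be improved.
\end{theorem}
\begin{proof}
Since $L^2=2$, condition \eqref{par} is clear.

\textbf{Step 1: The problem reduces to one angle.}
We have $U_2=1$ and $U_1=(\cos t,\sin t)^\top$ with $0\le t\le\pi/2$. Then
\[
B(U)=\Bigl(\frac{1+\cos t}2,\frac{\sin t}{\sqrt2}\Bigr),\qquad q=\|B(U)\|^2=1-\frac{(1-\cos t)^2}4\ge\frac34 .
\]
The minimizer in $V$ is $V(t)=(1-\frac1{2\sqrt q})B(U)$, with value $\psi(t)=2-(\sqrt q-\frac12)^2$. Thus
\[
\psi'(t)=\frac12\Bigl(1-\frac1{2\sqrt q}\Bigr)(1-\cos t)\sin t=\frac{t^3}8+O(t^5).
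\]
In particular, $\psi'>0$ on $(0,\pi/2]$, and the analytic function $\psi$ is convex near $0$. Let $\vartheta(t,V)=(-\sin t,\cos t)X_1V^\top$. A direct computation and Lemma~\ref{LN} give
\begin{equation}\label{theta}
\vartheta(t,V(t))=-\psi'(t),\qquad\cR_U(U,V)\ge2\vartheta(t,V)^2 .
\end{equation}
So the only stationary point has $t=0$ and $V=(1/2,0)$, and it is the global minimizer. Let $t_s$ be the angle of $U_1^s$ and put $\beta_s=\psi'(t_s)$. Theorem~\ref{T2} gives $Z^s\to Z^*$ and $t_s=O(s^{-1/2})$.

\textbf{Step 2: The angle cannot shrink quickly.}
For client~1, \eqref{A2} and Lemma~\ref{LN}(b) force $U^+=M/\|M\|$, with $M$ as in \eqref{M}. Since $M\ge U$, we have $t_s>0$ for all $s$. By Lemma~\ref{Ldrift}, the local copies tend to $(1/2,0)$. Therefore, for large $s$ and all $k$, we have $\|X_1(V_1^{s,k})^\top\|\le1$ and $\|M\|\le1+2/\rho$. This gives
\[
\sin t_{s+1}\ge(1+2/\rho)^{-\tau}\sin t_s\ge\exp(-\eta/500)\sin t_s .
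\]
Now $8\beta_s/\sin^3t_s\to1$ and $\exp(6\eta/500)<1+\eta/60$. Hence, for large $s$,
\begin{equation}\label{ratio}
\beta_s^2\le(1+\eta/60)\beta_{s+1}^2 .
\end{equation}

\textbf{Step 3: The slope $\beta_s$ controls the whole step.}
An angle in $[0,\pi/2]$ is at most $\sqrt2$ times its chord. By \eqref{step},
\[
|t_{s+1}-t_s|\le2\sqrt{\tau\eta/\rho}\,D_s\le\eta D_s/15 .
\]
Put $\Psi_s=\Phi^s-\psi(t_s)$. By Lemma~\ref{LV} and \eqref{mean}, $0\le\Psi_s\le(\frac14+\frac\eta5)e_s^2\le D_s^2/3$. For large $s$, convexity gives
\[
\psi(t_s)-\psi(t_{s+1})\le\frac\eta{15}\beta_sD_s\le\frac\eta{60}D_s^2+\frac\eta{15}\beta_s^2 .
\]
Adding \eqref{descent}, we obtain
\begin{equation}\label{fast}
\Psi_{s+1}+\frac\eta{60}D_s^2\le\Psi_s+\frac\eta{15}\beta_s^2 .
\end{equation}
Let $\zeta_s=\Psi_s/\beta_s^2$. From \eqref{ratio}, \eqref{fast} and $D_s^2\ge3\Psi_s$,
\[
\zeta_{s+1}\le\Bigl(1+\frac\eta{60}\Bigr)\Bigl(\Bigl(1-\frac\eta{20}\Bigr)\zeta_s+\frac\eta{15}\Bigr)\le\Bigl(1-\frac\eta{30}\Bigr)\zeta_s+\frac\eta{14}.
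\]
Thus $\limsup\zeta_s\le15/7$, and the right side of \eqref{fast} is eventually at most $3\beta_s^2$. For large $s$, this yields
\begin{equation}\label{slow}
D_s^2\le180\beta_s^2/\eta,\qquad|t_{s+1}-t_s|\le\sqrt{0.8\eta}\,\beta_s\le\beta_s/3 .
\end{equation}

\textbf{Step 4: The three rates follow.}
By \eqref{slow}, eventually $t_{s+1}\ge t_s-t_s^3$, and so $t_{s+1}^{-2}\le t_s^{-2}+3$. With Step~1, this gives $t_s\asymp s^{-1/2}$ and $\beta_s^2\asymp s^{-3}$. Next, \eqref{theta}, \eqref{slow} and Lemma~\ref{LV} give
\begin{align*}
\beta_s&\le|\vartheta(t_{s+1},V^s)|+|t_{s+1}-t_s|+\sqrt2\,\|V^s-V(t_s)\|\\
&\le\frac{\cR_U(U^{s+1},V^s)^{1/2}+\|\cG(Z^s)\|}{\sqrt2}+\frac{\beta_s}3\le\sqrt{R^s}+\frac{\beta_s}3 .
\end{align*}
So $R^s\ge4\beta_s^2/9$. Conversely, $R^s\le C\beta_s^2$ by \eqref{slow} and Lemma~\ref{Lres}. Finally, $F(Z^s)-F^\star\ge\psi(t_s)-\psi(0)\asymp s^{-2}$ and $\|Z^s-Z^*\|\ge\sin t_s$. Theorem~\ref{T2}(b) supplies the matching upper bounds.
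\end{proof}

\section{Conclusion}\label{sec5}

With fixed step sizes, the federated alternating minimization algorithm of \cite{zhu} converges to a stationary point on every instance of Problem~\eqref{model}. In the worst case, reaching squared residual $\varepsilon$ takes $\Theta(\varepsilon^{-1/3})$ rounds as $\varepsilon\to0$. For almost all data, convergence is linear. The slow case is caused by the coupling between clients, since it cannot occur for $m=1$.

Three points remain open. The first is to make the constant in Theorem~\ref{T2} explicit. The second is whether the last round always has squared residual $O(T^{-3})$. The third is whether these rates persist under partial participation.

\appendix

\section{The proof of Lemma~\ref{Ldrift}}\label{appA}

In Appendices~\ref{appA}--\ref{appC}, we fix $s$ and write $x,y,e$ for $x_s,y_s,e_s$. Put
\[
\Delta=V^{s+1}-V^s,\qquad B_p^k=(U_p^{s,k})^\top X_p,\qquad\delta_k=\av{V^{s,k}-V^s}.
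\]
Then $G_p^{s,k}=2(V_p^{s,k}-B_p^{k+1})$. By \eqref{par} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Bmove}
\tau\sum_{k=0}^{\tau-1}\av{B^{k+1}-B^k}^2\le y^2,\qquad\av{B^k-B^l}\le\sqrt{|k-l|/\tau}\;y .
\end{equation}

\begin{proof}
For $k\ge1$, \eqref{local} and \eqref{fix} give
\[
V_p^{s,k}=\cP_{k\alpha}\Bigl(V^s-\alpha\sum_{l<k}(G_p^{s,l}+C_p^s)\Bigr),\qquad V^s=\cP_{k\alpha}(V^s+k\alpha\xi^s).
\]
Moreover, $G_p^{s,l}+C_p^s+\xi^s=E_p^s+2(V_p^{s,l}-V^s)-2(B_p^{l+1}-B_p^0)$. By nonexpansiveness and \eqref{Bmove},
\[
\delta_k\le\alpha\sum_{l<k}(e+2y+2\delta_l).
\]
We have $\delta_0=0$ and $\alpha\tau\le2\eta/3\le1/15$. If $\delta_l\le\frac{15}{13}l\alpha(e+2y)$ for all $l<k$, then $2\delta_l\le\frac2{13}(e+2y)$, and so $\delta_k\le\frac{15}{13}k\alpha(e+2y)$. This proves the first claim by induction. Since $\frac1\tau\sum_{k<\tau}(k/\tau)^2\le\frac13$, it follows that
\begin{equation}\label{rms}
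\overline\delta=\Bigl(\frac1\tau\sum_{k<\tau}\delta_k^2\Bigr)^{1/2}\le\frac\eta2(e+2y).
\end{equation}

For the second claim, define
\[
W_p=\nabla_Vf_p(U_p^{s+1},V^s)-G_p^s=\frac2\tau\sum_{k<\tau}\bigl(V^s-V_p^{s,k}+B_p^{k+1}-B_p^\tau\bigr).
\]
By \eqref{Bmove}, \eqref{rms} and $\frac1\tau\sum_{l<\tau}\sqrt{l/\tau}\le\frac23$,
\begin{equation}\label{W}
\av W\le2\overline\delta+\tfrac43y\le0.1e+1.6y .
\end{equation}
By \eqref{server} and the definition of $\xi^{s+1}$,
\begin{equation}\label{Cxi}
C_p^{s+1}+\xi^{s+1}=-\Delta/\eta-G_p^s .
\end{equation}
Hence $E_p^{s+1}=(2-1/\eta)\Delta+W_p$, and $e_{s+1}\le(1-2\eta)x+0.1e+1.6y$.
\end{proof}

\section{The proof of Lemma~\ref{Ldesc}}\label{appB}

\begin{proof}
We first change $U$ with $V^s$ fixed. Condition \eqref{A1} reads
\[
-2\ip{B_p^{k+1}-B_p^k}{V_p^{s,k}}\le-\tfrac\rho2\|U_p^{s,k+1}-U_p^{s,k}\|^2 .
\]
Together with \eqref{expand}, \eqref{Bmove} and \eqref{rms}, it gives
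\begin{align*}
F(U^{s+1},V^s)-F(Z^s)&=-\frac2m\sum_p\sum_{k<\tau}\ip{B_p^{k+1}-B_p^k}{V^s}\\
&\le-8\eta y^2+2\sum_{k<\tau}\av{B^{k+1}-B^k}\,\delta_k\\
&\le-8\eta y^2+2y\overline\delta\le\eta(-6y^2+ye).
\end{align*}
We next change $V$. By convexity, $h(V^{s+1})-h(V^s)\le\ip{\xi^{s+1}}\Delta$. Averaging \eqref{Cxi} over $p$ gives $\xi^{s+1}=-\Delta/\eta-\frac1m\sum_pG_p^s$. By \eqref{expand} and \eqref{W},
\begin{align*}
F(Z^{s+1})-F(U^{s+1},V^s)&\le\ip{\nabla_Vf(U^{s+1},V^s)+\xi^{s+1}}\Delta+\|\Delta\|^2\\
&=\Bigl\langle\frac1m\sum_pW_p,\Delta\Bigr\rangle-\Bigl(\frac1\eta-1\Bigr)\|\Delta\|^2\\
&\le\eta\bigl(x(0.1e+1.6y)-0.9x^2\bigr).
\end{align*}
The lemma is the sum of these two estimates.
\end{proof}

\section{The proof of Lemma~\ref{Lres}}\label{appC}

\begin{proof}
Lemma~\ref{Ldrift} and the Cauchy--Schwarz inequality give $e_{s+1}^2\le(1+0.01+0.16)D_s^2\le2D_s^2$. By \eqref{mean} and Lemma~\ref{LV}, $\|\cG(Z^s)\|^2\le e^2$, and the first term of $\cR(Z^{s+1})$ is at most $e_{s+1}^2$.

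For the local matrices, \eqref{A2} at $k=\tau-1$ and Lemma~\ref{LN}(a) give
\[
\dist\bigl(2X_p(V_p^{s,\tau-1})^\top,N_{\cO_p}(U_p^{s+1})\bigr)\le\rho\|U_p^{s,\tau}-U_p^{s,\tau-1}\| .
\]
We have $\delta_{\tau-1}\le\eta(e+2y)$ by Lemma~\ref{Ldrift}, and $L\eta\le\sqrt{\rho\eta}/4$ by \eqref{par}. So, for $V\in\{V^s,V^{s+1}\}$,
\[
\cR_U(U^{s+1},V)^{1/2}\le4\sqrt{\rho\eta}\,y+2L(\delta_{\tau-1}+\eta x)\le\sqrt{\rho\eta}\Bigl(5y+\frac e2+\frac x2\Bigr)\le\sqrt{3\rho\eta}\,D_s .
\]
Adding the bounds for the two blocks completes the proof.
\end{proof}

\section{The proof of Lemma~\ref{Lsphere}}\label{appD}

\begin{proof}
Fix a critical point $\bu^*$, and let $\bu\in\cS$ be close to it. In Steps~1--3, the constants depend only on $A$ and $\bu^*$. Put $\bg=\bg(\bu)$, $\bd=\bl(\bu)-\bl(\bu^*)$ and $\cK=\{K:\sigma_K=0\}$. Define
\[
a_K=\ip{\bz_K}\bu\ge0,\qquad\bw=\bu-\sum_{K\in\cK}a_K\bz_K,\qquad\epsilon=\|\bw\|+\|\bg\| .
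\]
Both $\bd$ and $\epsilon$ tend to zero as $\bu\to\bu^*$. By the definition of $\bg$,
\begin{equation}\label{Hw}
H\bw=H\bu=-\Lambda_{\bd}\bu-\bg .
\end{equation}
The blocks of $\bu$ are unit vectors, so $\|\Lambda_{\bd}\bu\|=\|\bd\|$ and $\bu^\top\Lambda_{\bl(\bu^*)}\bu=\sum_p\lambda_p(\bu^*)=q(\bu^*)$. Therefore
\begin{equation}\label{gap}
\|\bd\|\le C\epsilon,\qquad q(\bu^*)-q(\bu)=\bu^\top H\bu=\bw^\top H\bw .
\end{equation}

\textbf{Step 1: Nonnegativity controls the indefinite part of $H$.}
Let $K\notin\cK$. Since $\bu\ge0$ and $\bz_K$ is positive on $K$, we have $a_K\ge c\|\bu_K\|$. Pairing \eqref{Hw} with $\bz_K$ gives
\[
c|\sigma_K|\,\|\bu_K\|\le|\sigma_K|a_K\le\|\bd\|\,\|\bu_K\|+\|\bg\| .
\]
For small $\bd$, it follows that $\|\bw_K\|=\|\bu_K\|\le C\|\bg\|$. For $K\in\cK$, the block $H_K$ is positive definite on the orthogonal complement of $\bz_K$, which contains $\bw_K$. Summing over all components,
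\begin{equation}\label{coercive}
\bw^\top H\bw\ge c\|\bw\|^2-C\|\bg\|^2 .
\end{equation}
In particular, $q(\bu)-q(\bu^*)\le C\|\bg\|^2$.

\textbf{Step 2: The norm constraints bound $\epsilon$.}
Let $\bk=\mathbf 1-\sum_{K\in\cK}a_K^2\bp_K\in\R^m$. The vectors $\bz_K$ have disjoint supports, so
\[
\kappa_p=\|\bu_p\|^2-\|\bu_p-\bw_p\|^2=2\ip{\bu_p}{\bw_p}-\|\bw_p\|^2 .
\]
Thus $\|\bk\|\le C\epsilon$. By \eqref{Hw},
\[
\ip\bk\bd=2\bw^\top\Lambda_{\bd}\bu-\bw^\top\Lambda_{\bd}\bw=-2\bw^\top H\bw-2\ip\bw\bg-\bw^\top\Lambda_{\bd}\bw .
\]
Combining this identity with \eqref{gap} and \eqref{coercive}, we obtain
\begin{equation}\label{eps}
\epsilon^2\le C\bigl(|\ip\bk\bd|+\epsilon\|\bg\|+\epsilon^3\bigr).
\end{equation}
For $K\in\cK$, pairing \eqref{Hw} with $\bz_K$ gives $a_K\ip{\bp_K}\bd=-\ip{\bz_K}{\Lambda_{\bd}\bw+\bg}$. Hence
\begin{equation}\label{pid}
a_K|\ip{\bp_K}\bd|\le C\epsilon^2+\|\bg\| .
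\end{equation}

\textbf{Step 3: The vector $\bk$ has a representation with small coefficients.}
We claim that
\begin{equation}\label{rep}
\bk=\sum_{K\in\cK}\theta_K\bp_K\qquad\text{with}\qquad|\theta_K|\le C\sqrt\epsilon\,a_K .
\end{equation}
Let $\cJ=\{K\in\cK:a_K^2>\epsilon\}$. Near $\bu^*$, the numbers $a_K$ of the active components are bounded away from zero, so $\cJ$ contains these components. The norm constraints at $\bu^*$ read $\mathbf 1=\sum_{K\text{ active}}\|\bu_K^*\|^2\bp_K$. Therefore the vector
\[
\bk+\sum_{K\in\cK\setminus\cJ}a_K^2\bp_K=\mathbf 1-\sum_{K\in\cJ}a_K^2\bp_K
\]
lies in the span of $\{\bp_K:K\in\cJ\}$. The left side shows that its norm is at most $C\epsilon$. There are finitely many possible sets $\cJ$, so the representation $\sum_{K\in\cJ}\theta_K\bp_K$ of this vector with least coefficient norm satisfies $|\theta_K|\le C\epsilon\le C\sqrt\epsilon\,a_K$. For $K\in\cK\setminus\cJ$, take $\theta_K=-a_K^2$, so that $|\theta_K|\le\sqrt\epsilon\,a_K$. This proves \eqref{rep}.

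By \eqref{pid} and \eqref{rep}, $|\ip\bk\bd|\le C\sqrt\epsilon(\epsilon^2+\|\bg\|)$. Then \eqref{eps} gives $\epsilon^2\le C(\epsilon^{5/2}+\sqrt\epsilon\,\|\bg\|)$. For small $\epsilon$, the first term can be absorbed, and $\epsilon\le C\|\bg\|^{2/3}$. By \eqref{gap},
\begin{equation}\label{loc}
\|\bl(\bu)-\bl(\bu^*)\|\le C\|\bg\|^{2/3},\qquad|q(\bu)-q(\bu^*)|\le C\|\bg\|^{4/3}.
\end{equation}

If $\bu^*$ is regular, then $\bk$ lies in the span of the $\bp_K$ with $K$ active. So it has a representation on these components with $|\theta_K|\le C\epsilon a_K$. Now \eqref{eps} and \eqref{pid} give $\epsilon^2\le C(\epsilon^3+\epsilon\|\bg\|)$. Hence $\epsilon\le C\|\bg\|$, and $|q(\bu)-q(\bu^*)|\le C\|\bg\|^2$.

\textbf{Step 4: Compactness makes the estimates global.}
By \eqref{loc}, $q$ and $\bl$ are locally constant on the compact set of critical points. They therefore take finitely many values there. Cover this set by finitely many relatively open neighborhoods on which the above estimates hold. On each neighborhood, take $q^*$ to be the value at its center. On the rest of $\cS$, the norm $\|\bg\|$ is bounded away from zero and $q$ is bounded, so $q^*=0$ works after enlarging $C$.
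\end{proof}

\section{The proof of Lemma~\ref{Lreg}}\label{appE}

\begin{proof}
If $m=1$, then $\bp_K=1$ for all $K$, and some component is active. If every $X_pX_p^\top$ is positive, then each $I_p$ lies in a single component. Since $\bu_p^*\ne0$, all components are active. In both cases the data are regular.

Now prescribe a zero pattern. Fix row sets $I_p$, nonempty subsets $S_p\subset I_p$, and a set $K\subset I$ disjoint from $S=\bigcup_pS_p$. Let $\mathcal E$ be the set of data for which some critical point $\bu^*$ with support $S$ violates regularity at the component $K$. A violating component is never active, so finitely many sets $\mathcal E$ cover all nonregular data. Each is semialgebraic, hence measurable. We show that it is null.

First, $Y$ has no zero row indexed by $K$. Indeed, a zero row $i\in K\cap I_p$ is isolated in the graph, so $K=\{i\}$ and $\lambda_p(\bu^*)=\sigma_K=0$. For $l\in S_p$, we have $\lambda_p(\bu^*)\ge A_{ll}(u_l^*)^2$, so row $l$ is zero as well. Then $\{l\}$ is active and $\bp_{\{l\}}=\bp_K$, which contradicts the choice of $K$. Thus $A_{ii}>0$ for $i\in K$. Since $H_K$ is positive semidefinite, the diagonal of $\Lambda_{\bl(\bu^*)}$ is positive on $K$.

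Next, the restriction of $\bu^*$ to $S$ is a critical point for the row sets $S_p$, with the same value of $\bl$. Once the rows in $S$ are fixed, Lemma~\ref{Lsphere} leaves finitely many possibilities $\bl$ for $\bl(\bu^*)$. For each of them, $\sigma_K=0$ requires
\[
\det\bigl((\Lambda_{\bl})_K-Y_KY_K^\top\bigr)=0,
\]
where $Y_K$ consists of the rows in $K$. The left side is a polynomial in the free entries of $Y_K$, and it is nonzero at $Y_K=0$. Its zero set is therefore null. By Fubini's theorem, $\mathcal E$ is null.
\end{proof}

\section{The proof of Lemma~\ref{LKL}}\label{appF}

\begin{proof}
Put $\varrho=\cR(Z)^{1/2}$ and $\nu=\mu/2$. Let $\bb_j$ be the $j$th row of $B(U)$, and let $\gamma_j=(\|\bb_j\|-\nu)_+$. By \eqref{expand}, $F(U,V(U))=c_0-\sum_j\gamma_j^2$. Lemma~\ref{LV} gives
\begin{equation}\label{red}
0\le F(Z)-c_0+\sum_j\gamma_j^2\le\varrho^2/4,\qquad\|V-V(U)\|\le\varrho/2 .
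\end{equation}

Apply Lemma~\ref{LN} to each client with $M=2X_pV^\top$. Fix a column $j$, drop the index $j$, and let $I_p$ be the $j$th part of the partition for client $p$. These sets determine $Y$, $A$, $\cS$ and $\cQ$. There are finitely many choices of them, so the constants below can be taken uniform. The $j$th columns of the $U_p$ form a point $\bu\in\cS$ with $Y^\top\bu=\bb$ and $q(\bu)=\|\bb\|^2$.

Let $\Pi$ project each block onto the orthogonal complement of $\bu_p$, so that $\Pi Y\bb=\bg(\bu)=:\bg$. Let $\bv$ be the $j$th row of $V$, as a column vector. Lemma~\ref{LN} gives $\|\Pi Y\bv\|\le C\varrho$. If $\gamma>0$, the $j$th row of $V(U)$ is $\gamma\bb/\|\bb\|$, and it is within $\varrho/2$ of $\bv$. Since $\|\bb\|$ is bounded,
\begin{equation}\label{gg}
\gamma\|\bg\|\le C\varrho .
\end{equation}

The function $\chi(t)=(\sqrt t-\nu)_+^2$ is $1$-Lipschitz on $[0,\infty)$, and $\gamma^2=\chi(q(\bu))$. Choose $\gamma_0>0$ so that no element of $\cQ$ has its square root in $(\nu,\nu+2\gamma_0)$. Take $q^*$ from Lemma~\ref{Lsphere}. We approximate $\gamma^2$ by a number $\chi^*\in\chi(\cQ)$ in three cases.

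\emph{Case 1: $\gamma=0$.} Take $\chi^*=0$. The error is zero.

\emph{Case 2: $\gamma\ge\gamma_0$.} Take $\chi^*=\chi(q^*)$. By \eqref{gg}, $\|\bg\|\le C\varrho$. Hence $|\gamma^2-\chi^*|\le|q(\bu)-q^*|\le C(\varrho^{4/3}+\varrho^2)$. For regular data, the bound is $C\varrho^2$.

\emph{Case 3: $0<\gamma<\gamma_0$.} Take $\chi^*=0$, so that $\chi^*-\gamma^2\le0$. If $\sqrt{q^*}\le\nu$, the right inequality in \eqref{Lq} gives
\[
\gamma\le\sqrt{q(\bu)}-\sqrt{q^*}\le(q(\bu)-q^*)/\nu\le C\|\bg\|^2 .
\]
Otherwise, $\sqrt{q^*}\ge\nu+2\gamma_0$ and $q^*-q(\bu)\ge\gamma_0^2$. The left inequality in \eqref{Lq} then gives $\|\bg\|\ge c$, and again $\gamma\le C\|\bg\|^2$. In both situations, \eqref{gg} yields $\gamma^{3/2}\le C\gamma\|\bg\|\le C\varrho$, that is, $\gamma^2\le C\varrho^{4/3}$. If $\nu^2\notin\cQ$, then in the first situation $q(\bu)-q^*\ge\nu^2-q^*\ge c$. So $\|\bg\|\ge c$ in both, and \eqref{gg} gives $\gamma^2\le C\varrho^2$.

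Restore the index $j$ and put $\omega=c_0-\sum_j\chi_j^*$. These numbers range over a finite set $\Omega$. By \eqref{red}, $F(Z)-\omega$ is within $\varrho^2/4$ of $\sum_j(\chi_j^*-\gamma_j^2)$. The three cases now give all the claims. The exceptional values of $\mu$ are those for which $\mu^2/4$ belongs to one of the finitely many sets $\cQ$.
\end{proof}

\end{document}
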